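\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\lh}{\widehat{\ell}}
\newcommand{\rb}{\bar{\rho}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Hel}{\operatorname{Hel}}
\newcommand{\KL}{\operatorname{KL}}
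\newcommand{\Damp}{\textsf{Damp-REPS}}
\newcommand{\CalR}{\textsf{Cal-REPS}}

\title{Near-Minimax Regret for Adversarial Linear Mixture MDPs\\
with Bandit Feedback and Unknown Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear mixture MDPs with an unknown transition, adversarial losses
and bandit feedback. With $S$ states, $A$ actions, horizon $H$, feature
dimension $d$ and $K$ episodes, the best known regret bounds are
$\Ot(d\sqrt{HS^3K}+\sqrt{HSAK})$ and, ignoring the features, $\Ot(H\sqrt{SAK})$.
We first give an algorithm with regret $\Ot(d\sqrt{H^3K}+\sqrt{HSAK})$ for every
$K$. This removes the polynomial dependence on $S$ from the cost of learning the
transition. We then give an algorithm with regret
$\Ot(\sqrt{dH^3K}+\sqrt{HSAK})$, up to an additive term that is polylogarithmic
in $K$. Both bounds hold with high probability against adaptive adversaries.
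Finally, we prove a lower bound of
$\Omega(H\sqrt{\min\{dH,SA\}K}+\sqrt{HSAK})$. For large $K$, the second
algorithm is therefore optimal up to logarithmic factors when $dH\le SA$, and the
recent tabular algorithms are optimal otherwise.
\end{abstract}

\section{INTRODUCTION}

\begin{table}[t]
\centering
\caption{Regret under bandit feedback and unknown transition. A dagger marks an
omitted additive term that is polylogarithmic in $K$. The two lower bounds concern
different ranges of $A$ (Remark~\ref{rem:lower}).}
\label{tab}
\smallskip\small
\begin{tabular}{llll}
\toprule
& \textbf{Reference} & \textbf{Model} & \textbf{Regret}\\
\midrule
Upper bound & \citet{jin20} & Tabular & $\Ot(HS\sqrt{AK})$\\
& \citet{lt26b,zhang26} & Tabular & $\Ot(H\sqrt{SAK})^\dagger$\\
& \citet{zhao23} & Mixture & $\Ot(dS^2\sqrt K+\sqrt{HSAK})$\\
& \citet{li24,lt26a} & Mixture & $\Ot(d\sqrt{HS^3K}+\sqrt{HSAK})$\\
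& Theorem~\ref{thm:damp} & Mixture & $\Ot(d\sqrt{H^3K}+\sqrt{HSAK})$\\
& Theorem~\ref{thm:cal} & Mixture & $\Ot(\sqrt{dH^3K}+\sqrt{HSAK})^\dagger$\\
\midrule
Lower bound & \citet{zhao23} & Mixture & $\Omega(dH\sqrt K+\sqrt{HSAK})$\\
& Theorem~\ref{thm:lower}, for $dH\le SA$ & Mixture &
$\Omega(\sqrt{dH^3K}+\sqrt{HSAK})$\\
\bottomrule
\end{tabular}
\end{table}

An adversarial Markov decision process (MDP) has fixed dynamics and losses that
change arbitrarily between episodes \citep{evendar09}. Under bandit feedback, even
a learner who knows the dynamics has regret of order $\sqrt{HSAK}$
\citep{zimin13}. We ask how much more the learner must pay when the dynamics are
an unknown linear combination of $d$ known features, as in a linear mixture MDP
\citep{ayoub20}.

\citet{zhao23} bounded this additional cost by $\Ot(dS^2\sqrt K)$. \citet{li24}
lowered it to $\Ot(d\sqrt{HS^3K})$ and asked whether the dependence on $S$ can be
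removed. Later work obtained the same rate by policy optimization \citep{lt26a}.
Meanwhile, the minimax regret of tabular MDPs was shown to be
$\widetilde\Theta(H\sqrt{SAK})$ for large $K$ \citep{lt26b,zhang26}. The existing
linear mixture bound is below this tabular rate only when $HA\gtrsim d^2S^2$.

We show that for large $K$ the minimax regret is
\[
\widetilde\Theta\Big(H\sqrt{\min\{dH,SA\}K}+\sqrt{HSAK}\Big).
\]
The lower bound is new, and so is the upper bound for $dH\le SA$. The upper bound
for $dH>SA$ is the tabular result. We also prove a bound with a larger power of
$d$ and no additive term, which improves on \citet{li24} for every $K$.
Table~\ref{tab} lists the results.

Both of our algorithms run mirror descent on occupancy measures. The first,
\Damp, multiplies each observed loss by a damping factor that depends on how well
the preceding transitions are known. By H\"older's inequality, the damped
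probability of visiting a pair is at most $z^{1-1/p}$, where $z$ is the
probability under the learner's own model and $p$ is a parameter. This replaces
the usual upper occupancy bound, and its total excess over $z$ is only
logarithmic in $SA$.

The second algorithm, \CalR, also avoids the factor $\sqrt d$ in the radius of a
confidence ellipsoid. It builds scalar confidence intervals for the individual
transition probabilities. These can be wide along the current policy, but a cheap
bonus covers their cumulative width along any \emph{fixed} policy. Since the
intervals give no useful upper occupancy bound, the bias of the loss estimator is
handled separately. We subtract a binary baseline from the losses, chosen so that
the bias cancels over time.

\smallskip\noindent\textbf{Organization.}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} defines
the problem. Section~\ref{sec:alg} describes the algorithms,
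Section~\ref{sec:regret} states the guarantees, and Section~\ref{sec:concl}
concludes. Complete proofs are in the appendices.

\smallskip\noindent\textbf{Notation.}
We write $\|v\|_M=\sqrt{v^\top Mv}$, $a\wedge b=\min\{a,b\}$ and
$a_+=\max\{a,0\}$. For measures on a finite set,
$\Hel^2(\mu,\mu')=\sum_i(\sqrt{\mu_i}-\sqrt{\mu'_i})^2$. The total variation
distance between probability measures is at most $\Hel$. The symbols $O$ and
$\Omega$ hide absolute constants, and $\Ot$ also hides logarithms.

\section{RELATED WORK}\label{sec:related}

\paragraph{Adversarial tabular MDPs.}
\citet{zimin13} analyzed mirror descent on occupancy measures, and
\citet{rosenberg19} extended it to unknown transitions. For bandit feedback,
\citet{jin20} combined upper occupancy bounds with implicit exploration
\citep{neu15}. \citet{kulkarni26} obtained the optimal dependence on $S$.
\citet{lt26b} and \citet{zhang26} then reached $\Ot(H\sqrt{SAK})$ against oblivious
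adversaries. The former discard a trajectory after its first poorly known
transition, and our damping can be seen as a soft form of this truncation. The
latter controls second-order errors by Hellinger distances, as we do.

\paragraph{Linear mixture MDPs.}
The rate $\Ot(d\sqrt{H^3K})$ is known for fixed losses \citep{zhou21} and for
adversarial losses under full information, where \citet{he22} improved on
\citet{cai20}. For bandit feedback, the closest work is that of \citet{li24}, whose
model we adopt and whose idea of regressing on all next states we keep.
\citet{cheng26} and \citet{lt26a} give policy optimization algorithms in this
model. Like \citet{cheng26}, we relax the confidence ellipsoid to a rectangular set.

\paragraph{Techniques from other areas.}
Our transition estimator is an online Newton step \citep{hazan07}, with weights
that reflect both variance and uncertainty, in the spirit of \citet{zhougu22}.
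The H\"older change of measure is a standard property of R\'enyi divergence
\citep[e.g.,][]{mironov17}. The rate $\sqrt d$ is classical for linear bandits with
finitely many arms \citep{auer02}. Our bonus adapts that of \citet{bartlett08}, and
debiasing with predictable weights appears in \citet{deshpande18}. Our second loss
estimator has the doubly robust form \citep{dudik11}, with a baseline chosen by a
version of defensive forecasting \citep{vovk05}. The lower bound combines the
argument of \citet{auer02b} with the waiting states of \citet{domingues21}.

\section{PROBLEM SETUP}\label{sec:setup}

\paragraph{Episodic adversarial MDPs.}
The $S$ states are split into layers $\cS_1,\dots,\cS_{H+1}$, of which the first and
last are singletons, so $H<S$. There are $A$ actions. A \emph{pair} $x=(s,a)$
belongs to $\cX_h$ if $s\in\cS_h$ and $h\le H$. An \emph{edge} of layer $h$ is
$w=(x,s')$ with $x\in\cX_h$ and $s'\in\cS_{h+1}$. We write $P(w)=P(s'\mid x)$ for the
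unknown transition.

Before episode $k$, the adversary picks losses $\ell_k(x)\in[0,1]$, possibly
depending on all earlier episodes. The learner picks a Markov policy $\pi_k$,
traverses edges $w_{k,h}=(x_{k,h},s_{k,h+1})$ for $h=1,\dots,H$, and observes the
losses $\ell_k(x_{k,h})$ only. Let $\I_k(x)$ indicate a visit to $x$ in episode $k$.
The expectation $\E_k$ is conditional on $\ell_k$ and everything before episode $k$.

\paragraph{Linear mixture MDPs.}
We make the same assumption as \citet{li24}.

\begin{definition}
An MDP is a $B$-bounded linear mixture MDP, $B\ge1$, if
$P(w)=\phi(w)^\top\theta_h^*$ for every edge $w$ of every layer $h$. The features
$\phi(w)\in\R^d$ are known and satisfy $\|\phi(w)\|_2\le1$. The parameters are unknown
and satisfy $\|\theta_h^*\|_2\le B$.
\end{definition}

We discard the edges with $\phi(w)=0$, and the states that cannot be reached through
the remaining edges. Let $\Theta_h$ be the convex set of $\theta$ with
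$\|\theta\|_2\le B$ for which $\phi(x,\cdot)^\top\theta$ is a probability distribution for
all $x\in\cX_h$.

\paragraph{Occupancy measure.}
Let $q^{P',\pi}(w)$ be the probability that $\pi$ traverses $w$ under a kernel $P'$.
For such a measure $z$, put $z(x)=\sum_{s'}z(x,s')$ and $\ip zf=\sum_xz(x)f(x)$. The
measure determines a policy $\pi^z(a\mid s)\propto z(s,a)$ and a kernel
$P^z(x,s')=z(x,s')/z(x)$. Let $q_k=q^{P,\pi_k}$, and let $q^*$ be the occupancy measure
under $P$ of the best policy in hindsight. The regret is
\[
\Reg(K)=\sum_{k=1}^K\ip{q_k-q^*}{\ell_k}.
\]

\section{THE PROPOSED ALGORITHMS}\label{sec:alg}

In episode $k$, each algorithm computes an occupancy measure $z_k$ and plays
$\pi_k=\pi^{z_k}$. We write $P_k=P^{z_k}$. For a confidence level $\zeta\in(0,1)$, the
parameters are
\begin{gather*}
L=2\log\frac{8dBSAK}{\zeta},\qquad \beta=\sqrt{12dL},\qquad
\gamma=\sqrt{\frac{HL}{SAK}},\qquad \eta=\frac{\gamma}{16},\qquad
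p=L+\sqrt{\frac{KL}{H\beta^4}},\\
\Gamma=10^5H^2\beta^4,\qquad \rho_0=\frac1{\Gamma+S},\qquad
\tau=\frac{H}{SA\Gamma},\qquad \alpha=\sqrt{\frac{dL^3}{HK}}.
\end{gather*}
Only \CalR{} uses the second line. Note that $L\ge4$. The proofs apply concentration
inequalities at most $16KS^2A$ times, each with failure probability $e^{-L}$. We
write $\cE$ for the event that none of them fails, so $\Pr[\cE]\ge1-\zeta$.

\subsection{Transition Estimator}

\paragraph{Confidence set.}
Start from any $\theta_{1,h}\in\Theta_h$ and from $\Lambda_{1,h}=B^{-2}I_d$. For an edge
$w=(x,s')$ of layer $h$, define
\begin{gather*}
\Ph_k(w)=\phi(w)^\top\theta_{k,h},\qquad
\epsilon_k(w)=\beta\|\phi(w)\|_{\Lambda_{k,h}^{-1}},\qquad
\sigma_k(w)=\Ph_k(w)+\epsilon_k(w),\\
\Phi_k(x)=\sum_{s'}\frac{\phi(x,s')\phi(x,s')^\top}{\sigma_k(x,s')},\qquad
\rho_k(x)=\sum_{s'}\frac{\epsilon_k(x,s')^2}{\sigma_k(x,s')}
=\beta^2\tr\big(\Lambda_{k,h}^{-1}\Phi_k(x)\big),
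\end{gather*}
and $\rb_k=1\wedge\rho_k$. The confidence set $\cP_k$ consists of all kernels $P'$ with
$|P'(w)-\Ph_k(w)|\le\epsilon_k(w)$ on every edge. After episode $k$ we set
\begin{equation}\label{eq:ons}
\begin{gathered}
g_{k,h}=\frac{\phi(w_{k,h})}{\sigma_k(w_{k,h})}
-\sum_{s'}\Ph_k(x_{k,h},s')\frac{\phi(x_{k,h},s')}{\sigma_k(x_{k,h},s')},\qquad
\Lambda_{k+1,h}=\Lambda_{k,h}+\Phi_k(x_{k,h}),\\
\theta_{k+1,h}=\arg\min_{\theta\in\Theta_h}
\big\|\theta-\theta_{k,h}-\Lambda_{k+1,h}^{-1}g_{k,h}\big\|_{\Lambda_{k+1,h}}.
\end{gathered}
\end{equation}
Because of the weights $1/\sigma_k$, the estimator controls the chi-square type error
\[
\chi_k(x)=\sum_{s'}\frac{(\Ph_k(x,s')-P(x,s'))^2}{\sigma_k(x,s')}
=\|\theta_{k,h}-\theta_h^*\|^2_{\Phi_k(x)}.
\]

\begin{lemma}\label{lem:conf}
On $\cE$, the following hold.
\begin{itemize}
\item[(a)] $\|\theta_{k,h}-\theta_h^*\|_{\Lambda_{k,h}}\le\beta$ for all $k,h$. Hence
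$P\in\cP_k$ and $\chi_k\le\rho_k$.
\item[(b)] $\sum_k\ip{q_k}{\rb_k}\le H\beta^4$.
\item[(c)] $\sum_k\sum_{x:\rho_k(x)\le1}q_k(x)\chi_k(x)\le9H\beta^2$.
\end{itemize}
\end{lemma}

The widths in (b) sum to $\Ot(d^2H)$, while the actual errors in (c) sum to $\Ot(dH)$.
The leading term of \Damp{} comes from (b), and that of \CalR{} comes from (c).

\paragraph{Refinement in \CalR.}
Call the pairs in $\cK_k=\{x:\rho_k(x)\le\rho_0\}$ \emph{known}. For an edge $w$ of
layer $h$, define
\begin{gather*}
\Sigma_{k,h}=\frac{\Lambda_{k,h}}{\beta^2k}+\sum_{x\in\cX_h\cap\cK_k}z_k(x)\Phi_k(x),
\qquad n_k(w)=\|\phi(w)\|_{\Sigma_{k,h}^{-1}},\\
Y_k(w)=\Ph_k(w)+\phi(w)^\top\Sigma_{k,h}^{-1}g_{k,h}\,\I\{x_{k,h}\in\cK_k\}.
\end{gather*}
The variable $Y_k(w)$ is a nearly unbiased estimate of $P(w)$. Put $J_1(w)=\R$ and
\begin{equation}\label{eq:J}
J_{k+1}(w)=\bigg\{t\in\R:\Big|\sum_{j\le k}\frac{Y_j(w)-t}{n_j(w)}\Big|
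\le6L\sqrt k\bigg\}.
\end{equation}
Let $\Pt_k(w)$ be the point of the interval $J_k(w)$ nearest to $\Ph_k(w)$. We do not
need $\Pt_k$ to be a kernel.

\begin{lemma}\label{lem:J}
On $\cE$, we have $P(w)\in J_k(w)$ for all $k,w$. Hence $|\Pt_k(w)-P(w)|$ is at most
$|\Ph_k(w)-P(w)|$, and at most the length of $J_k(w)$.
\end{lemma}

\subsection{Loss Estimator}

\paragraph{Damping.}
Give each edge $w=(x,s')$ the factor
\[
c_k(w)=e^{-8p\rho_k(x)}c_k^0(w),\qquad
c_k^0(w)=\begin{cases}
1&\text{if }\epsilon_k(w)\le\sigma_k(w)/(4p),\\
\big(1-2\epsilon_k(w)/\sigma_k(w)\big)_+&\text{otherwise.}
\end{cases}
\]
For $x\in\cX_h$, \Damp{} uses
\begin{equation}\label{eq:damp}
\lh_k(x)=\frac{\ell_k(x)\I_k(x)}{z_k(x)^{1-1/p}+\gamma}\prod_{i<h}c_k(w_{k,i}).
\end{equation}
The next lemma shows that this estimator is optimistic and that damping discards
little probability. It is deterministic and holds for any $p\ge1$.

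\begin{lemma}\label{lem:damp}
Let $P',P''\in\cP_k$ and let $\pi$ be a policy. Let $\mu',\mu''$ be the laws of the
trajectory of $\pi$ under $P',P''$, and put $W_h=\prod_{i<h}c_k(w_i)$. Then
\begin{itemize}
\item[(a)] $\E_{\mu'}[W_h\I\{x_h=x\}]\le\mu''(x_h=x)^{1-1/p}$ for all $x\in\cX_h$;
\item[(b)] $\E_{\mu'}[1-W_{H+1}]\le16p\,\E_{\mu'}\sum_h\rb_k(x_h)$;
\item[(c)] $\Hel^2(\mu',\mu'')\le192\,\E_{\mu'}\sum_h\rb_k(x_h)$.
\end{itemize}
The same holds for a segment of a trajectory that starts at a fixed state or pair,
with products and sums taken over the segment.
\end{lemma}

\paragraph{Calibrated baseline.}
\CalR{} uses a baseline $m_k(x)\in\{0,1\}$, fixed before the episode:
\begin{equation}\label{eq:cal}
\lh_k(x)=m_k(x)+\frac{(\ell_k(x)-m_k(x))\I_k(x)}{z_k(x)+\gamma}.
\end{equation}
Its bias contains the product $(\ell_k(x)-m_k(x))(q_k(x)-z_k(x))$. The learner controls
the sign of the first factor, and the second is approximately linear in
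$\vartheta^*=(\theta_1^*,\dots,\theta_H^*,1)$. To use this, let
\[
\omega_k^2=192\ip{z_k}{\rb_k},
\]
and call $x$ \emph{heavy} in episode $k$ if $z_k(x)\ge\tau+H\omega_k^2$. Let
$z_k(x\mid s')$ be the probability that $\pi_k$ reaches $x$ from $s'$ under $P_k$. For a
heavy $x\in\cX_h$, let $y_k(x)\in\R^{dH+1}$ be the coefficient vector of the affine
function
\[
y_k(x)^\top(\theta_1,\dots,\theta_H,1)=
\frac{\sum_{i<h}\sum_{x'\in\cX_i}\sum_{s'}z_k(x')
\big(\phi(x',s')^\top\theta_i-P_k(x',s')\big)z_k(x\mid s')}
{z_k(x)(z_k(x)+\gamma)}.
\]
With sums over the episodes $j<k$ in which $x$ was both heavy and visited, put
\[
G_k(x)=\sum_j(\ell_j(x)-m_j(x))y_j(x),\qquad
M_k(x)=\frac{I_{dH+1}}{SB^2}+\sum_jy_j(x)y_j(x)^\top.
\]
The baseline is
\begin{equation}\label{eq:m}
m_k(x)=\I\Big\{x\text{ is heavy and }
G_k(x)^\top\big(M_k(x)+y_k(x)y_k(x)^\top\big)^{-1}y_k(x)\ge0\Big\}.
\end{equation}

\subsection{Online Mirror Descent}

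Let $\mathcal Q_k$ be the polytope of occupancy measures of kernels in $\cP_k$, and let
$\KL(z\|z')=\sum_w\big(z(w)\log\frac{z(w)}{z'(w)}-z(w)+z'(w)\big)$. Starting from
$\tilde z_1\equiv1/(S^2A)$, both algorithms compute
\begin{equation}\label{eq:omd}
z_k=\arg\min_{z\in\mathcal Q_k}\big\{\eta F_k(z)+\KL(z\|\tilde z_k)\big\},\qquad
\tilde z_{k+1}(x,s')=z_k(x,s')e^{-\eta f_k(x)}.
\end{equation}
Since $\epsilon_k>0$, the set $\mathcal Q_k$ contains a strictly positive point, so $z_k$
is strictly positive.

\Damp{} takes $F_k=0$ and $f_k=\lh_k$. \CalR{} penalizes the distance between $P^z$ and
$\Pt_k$. Define a norm and a Huber function by
\[
\|u\|_{k,x}^2=\sum_{s'}\frac{u(x,s')^2}{\sigma_k(x,s')+\rho_0},\qquad
\psi(t)=\max_{0\le v\le3H}(vt-\alpha v^2)\le\frac{t^2}{4\alpha}\wedge3Ht
\quad(t\ge0).
\]
Then \CalR{} takes
\[
F_k(z)=2\sum_{x\in\cK_k}z(x)\,\psi\big(\|P^z-\Pt_k\|_{k,x}\big),\qquad
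f_k=\lh_k-b_k-b_k'.
\]
The function $F_k$ is convex, being a sum of perspectives of convex functions. With
$\nu_k=1\wedge(2\sqrt\tau\omega_k+3\sqrt H\omega_k^2)$, the bonuses for $x\in\cX_h$ are
\[
b_k(x)=\begin{cases}
\dfrac{5000L^2}{\alpha k}\tr\big(\Sigma_{k,h}^{-1}\Phi_k(x)\big)&\text{if }x\in\cK_k,\\
1&\text{otherwise,}\end{cases}
\qquad b_k'(x)=\frac{5\gamma+2\nu_k}{z_k(x)+\gamma}.
\]
Algorithm~\ref{alg} gives the order of the steps. Each episode needs only linear
algebra and convex programs of polynomial size.

\begin{algorithm}[t]
\caption{\Damp{} and \CalR}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE Form $\cP_k$. In \CalR, also form $\cK_k$, $\Pt_k$ and $F_k$.
\STATE Compute $z_k$ by \eqref{eq:omd}. In \CalR, then compute $m_k$, $b_k$ and $b_k'$.
\STATE Play $\pi^{z_k}$ and observe the trajectory and its losses.
\STATE Form $\lh_k$ by \eqref{eq:damp} in \Damp{} or by \eqref{eq:cal} in \CalR.
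Compute $\tilde z_{k+1}$.
\STATE Update the estimator by \eqref{eq:ons}. In \CalR, also update the intervals by
\eqref{eq:J}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{REGRET GUARANTEE}\label{sec:regret}

\subsection{Regret Upper and Lower Bounds}

Recall that $L=2\log(8dBSAK/\zeta)$ and that the adversary may be adaptive.

\begin{theorem}\label{thm:damp}
For every $K$, with probability at least $1-\zeta$, \Damp{} satisfies
\[
\Reg(K)=O\Big(d\sqrt{H^3KL^3}+\sqrt{HSAKL}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:cal}
For every $K$, with probability at least $1-\zeta$, \CalR{} satisfies
\[
\Reg(K)=O\Big(\sqrt{dH^3KL^3}+\sqrt{HSAKL}+d^4H^{9/2}SAL^4\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $H\ge4$, $n\ge3$, $S=n(H-1)+2$, $\min\{A,d,B\}\ge2$ and $K\ge S^2A$. For every
algorithm, there are a $B$-bounded linear mixture MDP with these parameters and a fixed
sequence of losses such that
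\[
\E[\Reg(K)]=\Omega\Big(H\sqrt{\min\{dH,SA\}K}+\sqrt{HSAK}\Big).
\]
\end{theorem}

\begin{remark}
Up to logarithms, Theorem~\ref{thm:damp} divides the transition term of
\citet[Theorem~1]{li24} by $S^{3/2}/H\ge\sqrt S$. Theorem~\ref{thm:cal} saves a further
factor $\sqrt d$. Its additive term is dominated once $K\ge d^8H^8SAL^7$.
\end{remark}

\begin{remark}
For tabular MDPs with losses fixed in advance, \citet{lt26b} prove the
high-probability bound $\Ot(H\sqrt{SAK}+H^2S^3A^2\max\{SA,H^2\})$. When $dH\le SA$, the
leading term of Theorem~\ref{thm:cal} is smaller by a factor
$\sqrt{\min\{H,SA/(dH)\}}$ and matches Theorem~\ref{thm:lower}, both up to logarithms.
When $dH>SA$, their bound is the better one, and Theorem~\ref{thm:lower} shows that the
features cannot improve it in the worst case.
\end{remark}

\begin{remark}\label{rem:lower}
Earlier lower bounds are linear in $d$ \citep{zhou21,he22,zhao23}. They do not
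contradict Theorem~\ref{thm:cal}. The underlying hard instance of \citet{zhou21} has
$A=2^{d-1}$ actions, in which case $L\ge d$.
\end{remark}

\subsection{Occupancy Measure Difference}

Lemma~\ref{lem:damp}(c) compares the true and the modeled occupancy measures without
any factor of $S$.

\begin{lemma}\label{lem:occ}
Let $\delta_k(x)=|\sqrt{q_k(x)}-\sqrt{z_k(x)}|$. If $P\in\cP_k$, then
$\sum_{x\in\cX_h}\delta_k(x)^2\le\omega_k^2$ for every $h$. On $\cE$, we have
$\sum_k\omega_k^2\le\Gamma$.
\end{lemma}

\begin{proof}
Both $P$ and $P_k$ lie in $\cP_k$. Apply Lemma~\ref{lem:damp}(c) in both orders. Passing
to a marginal does not increase the Hellinger distance, so
\[
\sum_{x\in\cX_h}\delta_k(x)^2\le192\min\{\ip{z_k}{\rb_k},\ip{q_k}{\rb_k}\}.
\]
This gives the first claim. Since $z_k\le2q_k+2\delta_k^2$ and $\rb_k\le1$, it also gives
$\ip{z_k}{\rb_k}\le(2+384H)\ip{q_k}{\rb_k}$. Now use Lemma~\ref{lem:conf}(b) and
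$192\cdot386<10^5$.
\end{proof}

We will use this lemma together with the elementary inequalities
\begin{equation}\label{eq:elem}
|q_k-z_k|\le2\sqrt{z_k}\,\delta_k+\delta_k^2,\qquad
q_k\le2z_k+2\delta_k^2,\qquad z_k\le2q_k+2\delta_k^2.
\end{equation}

\subsection{Proof Sketch of Theorems~\ref{thm:damp} and~\ref{thm:cal}}

Set $m_k=0$ for \Damp. In a variant of the decomposition of \citet{jin20}, we write
\begin{equation}\label{eq:dec}
\begin{aligned}
\Reg(K)={}&\underbrace{\sum_k\ip{z_k-q^*}{\lh_k}}_{\textsc{Regret}}
+\underbrace{\sum_k\ip{q_k-z_k}{m_k}}_{\textsc{Error}}\\
&+\underbrace{\sum_k\big(\ip{q_k}{\ell_k-m_k}-\ip{z_k}{\lh_k-m_k}\big)}_{\textsc{Bias-I}}
+\underbrace{\sum_k\ip{q^*}{\lh_k-\ell_k}}_{\textsc{Bias-II}}.
\end{aligned}
\end{equation}

For \Damp, \textsc{Error} vanishes and the unknown transition affects only
\textsc{Bias-I}. Damping costs $O(pH^2\beta^4)$, and replacing $z_k$ by $z_k^{1-1/p}$ costs
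$HKL/p$. Our choice of $p$ balances the two.

For \CalR, mirror descent bounds \textsc{Regret} by the usual terms plus
\[
\sum_k\big(F_k(q^*)-F_k(z_k)+\ip{z_k-q^*}{b_k+b_k'}\big).
\]
The next three lemmas show that the negative terms here pay for \textsc{Error}, for the
comparator's penalty, and for \textsc{Bias-II}. They assume $K\ge256dHL^3$, which
implies $\alpha\le1/(16H)$ and $\gamma\le1$.

\begin{lemma}\label{lem:error}
On $\cE$, $\textnormal{\textsc{Error}}\le\sum_kF_k(z_k)+10H\beta^2/\alpha+36\alpha H^2K
+2H\Gamma/\rho_0$.
\end{lemma}

\begin{lemma}\label{lem:pen}
On $\cE$, $\sum_kF_k(q^*)\le\sum_k\ip{q^*}{b_k}+H$.
\end{lemma}

\begin{lemma}\label{lem:bias}
On $\cE$, $\textnormal{\textsc{Bias-II}}\le\sum_k\ip{q^*}{b_k'}+HL/\gamma
+O(H^{3/2}\Gamma/\tau)$.
\end{lemma}

The bonuses are cheap under $z_k$. By the definition of $\Sigma_{k,h}$, the known pairs
contribute $O(dHL^2/(\alpha k))$ to $\ip{z_k}{b_k}$. The transition therefore costs
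$O(dHL^3/\alpha+\alpha H^2K)=O(\sqrt{dH^3KL^3})$, apart from terms that are
polylogarithmic in $K$.

\section{CONCLUSION}\label{sec:concl}

The cost of learning a linear mixture transition under adversarial bandit feedback has
no polynomial dependence on $S$. For large $K$, the minimax regret is
$\widetilde\Theta(H\sqrt{\min\{dH,SA\}K}+\sqrt{HSAK})$.

Two questions remain. We do not know whether the additive term in
Theorem~\ref{thm:cal} can be removed. Also, for $dH>SA$ the matching upper bound comes
from tabular algorithms that assume an oblivious adversary, and we do not know whether
it extends to adaptive ones.

\appendix

\section{Proof of Lemma~\ref{lem:conf}}

The following convention applies in all appendices. Call episode $k$ \emph{valid} if
$\|\theta_{k,h}-\theta_h^*\|_{\Lambda_{k,h}}\le\beta$ for all $h$. Validity is determined
before the episode starts. It implies $P\in\cP_k$, $P\le\sigma_k$ and $\chi_k\le\rho_k$.
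Whenever we apply a concentration inequality, the increments of invalid episodes are
replaced by zero. We show here that every episode is valid on $\cE$.

\begin{proof}
Fix $h$ and drop it from the notation. Write $\Delta_k=\theta_k-\theta^*$ and
$\Phi_k=\Phi_k(x_k)$.

\emph{Determinants.} We have
$\sigma_k(w)\ge\epsilon_k(w)\ge\|\phi(w)\|_2\|\Lambda_k\|^{-1/2}$, where $\|\cdot\|$ is the
operator norm. Hence $\|\Phi_k\|\le S\|\Lambda_k\|^{1/2}$ and
$\|\Lambda_{k+1}\|^{1/2}\le\|\Lambda_k\|^{1/2}+S/2$. This gives
\[
\log\frac{\det\Lambda_{K+1}}{\det\Lambda_1}\le2d\log(1+BSK/2)\le dL.
\]
By Lemma~\ref{lem:det},
\begin{equation}\label{eq:ell}
\sum_k\tr(\Lambda_{k+1}^{-1}\Phi_k)\le dL,\qquad \sum_k\rb_k(x_k)\le2\beta^2dL.
\end{equation}

\emph{One step.} Suppose that episode $k$ is valid, and condition on the history up to
and including $x_k$. The vector $\xi_k=g_k+\Phi_k\Delta_k$ equals
$\phi(w_k)/\sigma_k(w_k)$ minus its conditional mean. Since $P\le\sigma_k$, its conditional
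covariance is at most $\Phi_k$. Since $\epsilon_k\le\sigma_k$, we have
$\|\xi_k\|_{\Lambda_k^{-1}}\le2/\beta$.

Let $v_k=\Lambda_{k+1}^{-1}\Lambda_k\Delta_k$. From
$\|v_k\|^2_{\Lambda_{k+1}}=v_k^\top\Lambda_k\Delta_k$ we get
\[
D_k:=\|v_k\|_{\Phi_k}^2+\|\Delta_k-v_k\|_{\Lambda_k}^2
=\|\Delta_k\|_{\Lambda_k}^2-\|v_k\|_{\Lambda_{k+1}}^2.
\]
In particular, $\|v_k\|_{\Lambda_k}\le\beta$. Before the projection in \eqref{eq:ons}, the
error is $v_k+\Lambda_{k+1}^{-1}\xi_k$. Projection does not increase the distance to
$\theta^*$, so
\begin{equation}\label{eq:rec}
\|\Delta_{k+1}\|^2_{\Lambda_{k+1}}\le\|\Delta_k\|^2_{\Lambda_k}-D_k+2\xi_k^\top v_k
+\|\xi_k\|^2_{\Lambda_{k+1}^{-1}}.
\end{equation}

\emph{Summation.} The variable $2\xi_k^\top v_k$ is centered, is at most $4$, and has
conditional variance at most $4D_k$. The last term of \eqref{eq:rec} lies in $[0,1]$ and
has conditional mean at most $\tr(\Lambda_{k+1}^{-1}\Phi_k)$. Apply
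Lemma~\ref{lem:free}(a) with $\lambda=1/8$ to the former and Lemma~\ref{lem:free}(b) to the
latter. Note that $\|\Delta_1\|_{\Lambda_1}^2\le4$. If episodes $1,\dots,t$ are valid, we
obtain
\[
\|\Delta_{t+1}\|^2_{\Lambda_{t+1}}+\frac12\sum_{k\le t}D_k\le4+8L+2dL+L\le\beta^2.
\]
This holds for every layer, so (a) follows by induction. We also get
$\sum_kD_k\le2\beta^2$.

By \eqref{eq:ell} and Lemma~\ref{lem:free}(b),
$\sum_k\E_k\rb_k(x_k)\le4\beta^2dL+4L\le\beta^4$. Summing over layers proves (b).

If $\rho_k(x_k)\le1$, then $\Phi_k\preceq\Lambda_k$, and so
$\chi_k(x_k)=\|\Delta_k\|^2_{\Phi_k}\le2D_k$. The variables
$\chi_k(x_k)\I\{\rho_k(x_k)\le1\}$ therefore lie in $[0,1]$ and sum to at most $4\beta^2$.
By Lemma~\ref{lem:free}(b), their $\E_k$-means sum to at most $8\beta^2+4L\le9\beta^2$.
Summing over layers proves (c).
\end{proof}

\section{Proof of Lemma~\ref{lem:J}}

The proof uses Lemma~\ref{lem:occ}, which depends only on Lemmas~\ref{lem:conf}
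and~\ref{lem:damp}.

\begin{proof}
Fix $k$ and an edge $w$ of layer $h$, and drop $h$. For $j\le k$, put
\[
\Delta_j=\theta_j-\theta^*,\qquad u_j=\frac{\Sigma_j^{-1}\phi(w)}{n_j(w)},\qquad
X_j=u_j^\top g_j\,\I\{x_j\in\cK_j\}.
\]
Then $(Y_j(w)-P(w))/n_j(w)=u_j^\top\Sigma_j\Delta_j+X_j$. Below, $x$ ranges over
$\cX_h\cap\cK_j$. We have $\|u_j\|_{\Sigma_j}=1$ and
$\Phi_j(x)\preceq\rho_0\beta^{-2}\Lambda_j$. Hence, in a valid episode,
\[
\|u_j\|^2_{\Lambda_j}\le\beta^2j,\qquad
\sum_xz_j(x)\|u_j\|^2_{\Phi_j(x)}\le1,\qquad
\|u_j\|^2_{\Phi_j(x)}\le j\rho_0,\qquad
\|\Delta_j\|^2_{\Phi_j(x)}\le\rho_0.
\]

\emph{Bias.} Given $x_j=x$, the mean of $g_j$ is $-\Phi_j(x)\Delta_j$. Therefore
\[
u_j^\top\Sigma_j\Delta_j+\E_jX_j=\frac{u_j^\top\Lambda_j\Delta_j}{\beta^2j}
+\sum_x(z_j(x)-q_j(x))\,u_j^\top\Phi_j(x)\Delta_j.
\]
By \eqref{eq:elem}, Lemma~\ref{lem:occ} and Cauchy--Schwarz, its absolute value is at most
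\[
j^{-1/2}+\sqrt{\rho_0}\sum_x\big(2\sqrt{z_j(x)}\,\delta_j(x)+\delta_j(x)^2\big)
\|u_j\|_{\Phi_j(x)}
\le j^{-1/2}+2\sqrt{\rho_0}\,\omega_j+\sqrt j\,\rho_0\omega_j^2.
\]
Since $\rho_0\sum_j\omega_j^2\le1$, these bounds sum to at most $5\sqrt k$.

\emph{Noise.} Every edge $w'$ of the layer satisfies
$|u_j^\top\phi(w')|\le\sqrt j\,\epsilon_j(w')\le\sqrt j\,\sigma_j(w')$, so
$|X_j|\le2\sqrt k$. Given $x_j=x$, the covariance of $g_j$ is at most $\Phi_j(x)$. Hence
\[
\E_jX_j^2\le\sum_xq_j(x)\Big(\|u_j\|^2_{\Phi_j(x)}+(u_j^\top\Phi_j(x)\Delta_j)^2\Big)
\le2\sum_xq_j(x)\|u_j\|^2_{\Phi_j(x)}\le4+4j\rho_0\omega_j^2,
\]
and these bounds sum to at most $8k$. Lemma~\ref{lem:free}(a) with
$\lambda=1/(4\sqrt k)$, applied with both signs, gives
$|\sum_{j\le k}(X_j-\E_jX_j)|\le(2+4L)\sqrt k$.

Since $7+4L\le6L$, we conclude that $P(w)\in J_{k+1}(w)$. The remaining claims hold
because $\Pt_k(w)$ is the projection of $\Ph_k(w)$ onto an interval containing $P(w)$.
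\end{proof}

\section{Proof of Lemma~\ref{lem:damp}}

\begin{proof}
Fix a pair $x$ and drop $k$. Call an edge out of $x$ \emph{good} if
$\epsilon\le\sigma/(4p)$, and \emph{bad} otherwise. Both $P'$ and $P''$ take values in
$[\sigma-2\epsilon,\sigma]$.

On a bad edge, $c^0P'\le(\sigma-2\epsilon)_+\le P''$ and $2\epsilon\le8p\epsilon^2/\sigma$.
On a good edge, $P''\ge\sigma/2$, so $r=P'/P''-1$ satisfies
$|r|\le4\epsilon/\sigma\le1/p$. Hence $(1+r)^p\le e^{pr}\le1+pr+p^2r^2$. With the
convention $0/0=0$,
\begin{align*}
\sum_{s'}P''\Big(\frac{c^0P'}{P''}\Big)^p
&\le1+p\sum_{\rm good}(P'-P'')+p^2\sum_{\rm good}\frac{(P'-P'')^2}{P''}\\
&\le1+p\sum_{\rm bad}2\epsilon+8p^2\sum_{\rm good}\frac{\epsilon^2}{\sigma}
\le1+8p^2\rho(x).
\end{align*}
The second step uses $\sum_{s'}(P'-P'')=0$. Multiplying by $e^{-8p^2\rho(x)}$ gives
$\sum_{s'}P''(cP'/P'')^p\le1$.

Let $Z_h=\prod_{i<h}c(w_i)P'(w_i)/P''(w_i)$. Iterating the last inequality gives
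$\E_{\mu''}Z_h^p\le1$. Since $cP'$ vanishes wherever $P''$ does, H\"older's inequality
yields
\[
\E_{\mu'}[W_h\I\{x_h=x\}]=\E_{\mu''}[Z_h\I\{x_h=x\}]\le\mu''(x_h=x)^{1-1/p}.
\]
This is (a).

Next, $\sum_{s'}P'(1-c)\le8p\rho(x)+\sum_{\rm bad}2\epsilon\le16p\rho(x)$. The left side is
also at most $1$, so it is at most $16p\rb(x)$. Together with
$1-W_{H+1}\le\sum_h(1-c(w_h))$, this proves (b).

For (c), use the factors $c$ defined with $p=2$. Let $\mu$ be the measure with density
$W_{H+1}$ with respect to $\mu'$, and let $1-t$ be its total mass. Then
$\Hel^2(\mu',\mu)\le t$, and
\[
\Hel^2(\mu,\mu'')=\E_{\mu''}\big(\sqrt{Z_{H+1}}-1\big)^2
\le\E_{\mu''}(Z_{H+1}-1)^2\le1-2(1-t)+1=2t.
\]
The triangle inequality gives $\Hel^2(\mu',\mu'')\le6t$, and (b) gives
$t\le32\,\E_{\mu'}\sum_h\rb(x_h)$. No step depends on where the trajectory starts or ends.
\end{proof}

\section{Proof of Theorem~\ref{thm:damp}}

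\begin{proof}
We work on $\cE$ and use \eqref{eq:dec} with $m_k=0$. For $x\in\cX_h$, put
\[
u_k(x)=z_k(x)^{1-1/p},\qquad
\underline q_k(x)=\E_k\Big[\I_k(x)\prod_{i<h}c_k(w_{k,i})\Big].
\]
Lemma~\ref{lem:damp}(a), with $P'=P$ and $P''=P_k$, gives $\underline q_k\le u_k$. Also
$z_k\le u_k$.

\textbf{Bounding} \textsc{Bias-II}. Fix $x$ and omit it from the notation. We have
$0\le\lh_k\le1/\gamma$ and
\[
\E_k\lh_k+\gamma\E_k\lh_k^2\le\ell_k\frac{u_k(u_k+2\gamma)}{(u_k+\gamma)^2}\le\ell_k.
\]
Lemma~\ref{lem:free}(a) with $\lambda=\gamma$ gives
\begin{equation}\label{eq:ix}
\sum_k\lh_k(x)\le\sum_k\ell_k(x)+L/\gamma\qquad\text{for all }x.
\end{equation}
Thus $\textsc{Bias-II}\le HL/\gamma$.

\textbf{Bounding} \textsc{Regret}. Since $z_k\lh_k^2\le\lh_k$, Lemma~\ref{lem:omd} and
\eqref{eq:ix} give $\textsc{Regret}\le HL/\eta+\eta SAK+SAL$.

\textbf{Bounding} \textsc{Bias-I}. By concavity and $p\ge L$, we have
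$\sum_{x\in\cX_h}u_k(x)\le(SA)^{1/p}\le1+L/p$. Using Lemma~\ref{lem:damp}(b) in each layer,
\begin{align*}
\ip{q_k}{\ell_k}-\E_k\ip{z_k}{\lh_k}
&=\sum_x\ell_k\Big(q_k-\underline q_k
+\underline q_k\frac{u_k-z_k+\gamma}{u_k+\gamma}\Big)\\
&\le16pH\ip{q_k}{\rb_k}+\frac{HL}p+\gamma SA.
\end{align*}
Since $\ip{z_k}{\lh_k}\in[0,H]$, Azuma's inequality and Lemma~\ref{lem:conf}(b) give
\[
\textsc{Bias-I}\le16pH^2\beta^4+HKL/p+\gamma SAK+H\sqrt{2KL}.
\]

Substituting the parameters,
\[
\Reg(K)=O\big(\sqrt{HSAKL}+\beta^2\sqrt{H^3KL}+R_0\big),\qquad R_0=SAL+H^2\beta^4L.
\]
The regret is also at most $HK$. We may therefore replace $R_0$ by
$R_0\wedge HK\le\sqrt{R_0HK}$, which is at most the sum of the first two terms. Finally,
$\beta^2=12dL$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cal}}

If $K<256dHL^3$, then $\Reg(K)\le HK\le16\sqrt{dH^3KL^3}$. We assume the contrary from now
on and work on $\cE$. We omit the argument $x$ when it is clear.

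Two facts will be used repeatedly. First, on an edge out of a known pair,
$\epsilon_k\le\sqrt{\rho_0\sigma_k}\le\sigma_k/4+\rho_0$. Since
$\sigma_k\le P'+2\epsilon_k$ for $P'\in\cP_k$,
\begin{equation}\label{eq:sig}
\sigma_k(x,s')\le2P'(x,s')+4\rho_0\qquad\text{for }x\in\cK_k,\ P'\in\cP_k.
\end{equation}
Second, $\delta_k(x)\le\omega_k$ by Lemma~\ref{lem:occ}. With \eqref{eq:elem}, this gives
\begin{equation}\label{eq:heavy}
q_k\le4z_k\ \text{ and }\ |q_k-z_k|\le3\sqrt{z_k}\,\omega_k\quad\text{if $x$ is heavy},
\qquad |q_k-z_k|\le\nu_k\quad\text{otherwise}.
\end{equation}
In both cases $q_k\le4z_k+\nu_k$, so
\begin{equation}\label{eq:ratio}
\frac{\gamma q_k}{z_k+\gamma}\le4\gamma+\nu_k.
\end{equation}

\subsection{Main Proof}

\begin{proof}
\textbf{Cost of the bonuses.} By Lemma~\ref{lem:occ} and the choice of $\tau$,
\[
R_1:=SA\sum_k(\gamma+\nu_k)\le\gamma SAK+2SA\sqrt{\tau\Gamma K}+3\sqrt HSA\Gamma
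\le3\sqrt{HSAKL}+3\sqrt HSA\Gamma.
\]
Clearly $\sum_k\ip{z_k}{b_k'}\le5R_1$. Next,
\begin{equation}\label{eq:unk}
\sum_{x\in\cX_h\cap\cK_k}z_k(x)\tr\big(\Sigma_{k,h}^{-1}\Phi_k(x)\big)\le d,\qquad
\sum_{x\notin\cK_k}z_k(x)\le\frac{\omega_k^2}{\rho_0}.
\end{equation}
Since $\sum_k1/k\le L$, we get
$R_2:=\sum_k\ip{z_k}{b_k}\le5000dHL^3/\alpha+\Gamma/\rho_0$.

\textbf{Bounding} \textsc{Regret}. A known pair satisfies
$\tr(\Sigma_{k,h}^{-1}\Phi_k(x))\le k\rho_0$. As $\gamma/\alpha\le H$, this gives
$\gamma b_k\le5000L^2H\rho_0\le1$. For the other pairs, $\gamma b_k=\gamma\le1$. Moreover,
$\gamma b_k'\le7$ and $\gamma\lh_k\ge-1$. Hence $\eta(b_k+b_k')\le1/2$ and
$\eta f_k\ge-1$, so Lemma~\ref{lem:omd} applies. Its quadratic term satisfies
\[
\eta\ip{z_k}{f_k^2}\le3\eta H+3\eta\sum_x\frac{\I_k}{z_k+\gamma}+3\ip{z_k}{b_k+b_k'}.
\]
The variable $\sum_x\gamma\I_k/(z_k+\gamma)$ lies in $[0,H]$. By \eqref{eq:ratio}, its
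conditional mean is at most $SA(4\gamma+\nu_k)$. By Lemma~\ref{lem:free}(b), its sum over
$k$ is at most $8R_1+HL$. Also $\eta HK\le R_1$. Therefore
\[
\textsc{Regret}\le\sum_k\big(F_k(q^*)-F_k(z_k)-\ip{q^*}{b_k+b_k'}\big)
+O(HL/\gamma+R_1+R_2).
\]

\textbf{Bounding} \textsc{Bias-I}. The $k$th summand has conditional mean
$\sum_x(\ell_k-m_k)\gamma q_k/(z_k+\gamma)\le SA(4\gamma+\nu_k)$. Its random part
$\ip{z_k}{\lh_k-m_k}$ lies in $[-H,H]$. Azuma's inequality gives
$\textsc{Bias-I}\le4R_1+H\sqrt{2KL}$.

\textbf{Combining the terms.} Insert these bounds and
Lemmas~\ref{lem:error}--\ref{lem:bias} into \eqref{eq:dec}. The penalties and the
comparator's bonuses cancel, leaving
\[
\Reg(K)=O\Big(\frac{HL}\gamma+R_1+H\sqrt{KL}+\frac{dHL^3}\alpha+\alpha H^2K
+\frac{H\Gamma}{\rho_0}+\frac{H^{3/2}\Gamma}\tau\Big).
\]
The last two terms are $O(\sqrt HSA\Gamma^2)=O(d^4H^{9/2}SAL^4)$. Substituting $\gamma$ and
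$\alpha$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:error}}

\begin{proof}
Fix $k$. Let $V$ and $Q=m_k+PV$ be the value functions of $\pi_k$ for the loss $m_k$ under
$P$, where $PV(x)=\sum_{s'}P(x,s')V(s')$. Both take values in $[0,H]$. Telescoping $V$
along a trajectory of $(P_k,\pi_k)$ gives
\begin{equation}\label{eq:sim}
\ip{q_k-z_k}{m_k}=\ip{z_k}{(P-P_k)V}\le D:=\ip{z_k}{|(P-P_k)V|}.
\end{equation}
Let $\operatorname{Var}(x)$ be the variance of $V$ under $P_k(x,\cdot)$. Flow conservation
and Jensen's inequality give $\ip{z_k}{P_kV^2}\le\ip{z_k}{Q^2}$. Hence
\[
\ip{z_k}{\operatorname{Var}}\le\ip{z_k}{Q^2-(P_kV)^2}
\le2H\ip{z_k}{|Q-P_kV|}\le2H^2+2HD.
\]
For $x\in\cX_h\cap\cK_k$, define
$v(x)^2=\sum_{s'}(\sigma_k(x,s')+\rho_0)(V(s')-P_kV(x))^2$. By \eqref{eq:sig} with
$P'=P_k$, we have $v(x)^2\le2\operatorname{Var}(x)+5\rho_0|\cS_{h+1}|H^2$. Since
$\rho_0\le1/S$,
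\[
v(x)\le3H,\qquad \sum_{x\in\cK_k}z_k(x)v(x)^2\le9H^2+4HD.
\]
Lemma~\ref{lem:J} gives $\|\Pt_k-P\|_{k,x}^2\le\chi_k(x)$. By Cauchy--Schwarz, the triangle
inequality and the definition of $\psi$,
\[
|(P-P_k)V(x)|\le v(x)\|P-P_k\|_{k,x}
\le\psi\big(\|P_k-\Pt_k\|_{k,x}\big)+\frac{\chi_k(x)}{4\alpha}+2\alpha v(x)^2.
\]
For $x\notin\cK_k$ we use $|(P-P_k)V(x)|\le H$ and \eqref{eq:unk}. Thus
\[
D\le\frac12F_k(z_k)+\frac1{4\alpha}\sum_{x\in\cK_k}z_k\chi_k+18\alpha H^2+8\alpha HD
+\frac{H\omega_k^2}{\rho_0}.
\]
Since $8\alpha H\le1/2$, we may drop the term $8\alpha HD$ and double the others. Finally,
$\chi_k\le\rho_0$ on $\cK_k$. By \eqref{eq:elem} and Lemmas~\ref{lem:conf}(c)
and~\ref{lem:occ},
\[
\sum_k\sum_{x\in\cK_k}z_k\chi_k\le18H\beta^2+2H\rho_0\Gamma\le20H\beta^2.
\]
Summing over $k$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pen}}

\begin{proof}
Fix $x\in\cX_h$ and put $e_k=2\psi(\|P-\Pt_k\|_{k,x})\I\{x\in\cK_k\}$. We show that
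$\sum_ke_k\le\sum_kb_k(x)+1$. Multiplying by $q^*(x)$ and summing over $x$ then proves the
lemma.

If $x\in\cK_k$, then $\|P-\Pt_k\|^2_{k,x}\le\chi_k(x)\le\rho_0$. Hence
$e_k\le6H\sqrt{\rho_0}\le1/2$ for all $k$. Let $T_k=\{j\le k:x\in\cK_j\}$ and
$U=K-|T_K|$. If $|T_k|<k/2$, then $k<2U$. So $e_1$ and the terms $e_{k+1}$ with
$|T_k|<k/2$ sum to at most $U+1/2$.

Now suppose that $k\ge1$ and $|T_k|\ge k/2$, and let $w=(x,s')$. H\"older's inequality gives
\[
|T_k|^3\le\Big(\sum_{j\in T_k}n_j(w)^2\Big)\Big(\sum_{j\in T_k}n_j(w)^{-1}\Big)^2.
\]
The length of $J_{k+1}(w)$ is $12L\sqrt k/\sum_{j\le k}n_j(w)^{-1}$. By
Lemma~\ref{lem:J},
\[
(\Pt_{k+1}(w)-P(w))^2\le\frac{1152L^2}{k^2}\sum_{j\in T_k}n_j(w)^2.
\]
For $j\in T_k$, \eqref{eq:sig} gives
$\sigma_j(w)\le2P(w)+4\rho_0\le4(\sigma_{k+1}(w)+\rho_0)$. Moreover,
$\sum_{s'}n_j(x,s')^2/\sigma_j(x,s')=\tr(\Sigma_{j,h}^{-1}\Phi_j(x))$. Therefore
\[
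e_{k+1}\le\frac{\|P-\Pt_{k+1}\|^2_{k+1,x}}{2\alpha}
\le\frac{2304L^2}{\alpha k^2}\sum_{j\in T_k}\tr\big(\Sigma_{j,h}^{-1}\Phi_j(x)\big).
\]
Since $\sum_{k\ge j}k^{-2}\le2/j$, these terms sum to at most $\sum_{j\in T_K}b_j(x)$. The
claim follows because $U=\sum_{j\notin T_K}b_j(x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bias}}

\begin{proof}
Fix $x\in\cX_h$ and let $r_k=\ell_k(x)-m_k(x)\in[-1,1]$. Then
\[
\lh_k-\ell_k=r_k\frac{\I_k-q_k}{z_k+\gamma}-r_k\frac{\gamma}{z_k+\gamma}
+r_k\frac{q_k-z_k}{z_k+\gamma}.
\]
By Lemma~\ref{lem:free}(a) with $\lambda=\gamma$ and by \eqref{eq:ratio}, the first terms sum
to at most $L/\gamma+\sum_k(4\gamma+\nu_k)/(z_k+\gamma)$. The second term is at most
$\gamma/(z_k+\gamma)$. If $x$ is not heavy, the third is at most $\nu_k/(z_k+\gamma)$. By
the definition of $b_k'$, it remains to prove
\begin{equation}\label{eq:goal}
\sum_{k\in T}r_k\frac{q_k-z_k}{z_k+\gamma}=O(\sqrt H\,\Gamma/\tau),
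\end{equation}
where $T$ is the set of episodes in which $x$ is heavy. Membership of $k$ in $T$ is
determined before episode $k$.

\emph{Step 1: linearization.} Let $k\in T$ and $t_k=y_k^\top\vartheta^*$. Let
$q_k(x\mid s')$ be the probability that $\pi_k$ reaches $x$ from $s'$ under $P$. In this
step, $w=(x',s')$ ranges over the edges of the layers before $h$. The identity in
\eqref{eq:sim}, with the indicator of $x$ as the loss, reads
\[
q_k(x)-z_k(x)=\sum_wz_k(x')(P-P_k)(w)\,q_k(x\mid s').
\]
Put $\Delta(s')=q_k(x\mid s')-z_k(x\mid s')$. By the definition of $y_k$,
\[
q_k-z_k=z_k(z_k+\gamma)t_k+E_k,\qquad E_k=\sum_wz_k(x')(P-P_k)(w)\Delta(s').
\]
Let $\kappa(w)=|\sqrt{P(w)}-\sqrt{P_k(w)}|$. Apply Lemma~\ref{lem:damp}(c) with $P'=P_k$ and
$P''=P$, first to single transitions and then to the segments starting at each $s'$. This
gives
\[
\sum_wz_k(x')\kappa(w)^2\le\omega_k^2,\qquad
\sum_wz_k(x')P_k(w)\Delta(s')^2\le H\omega_k^2.
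\]
In the second inequality, $|\Delta(s')|$ is bounded by the Hellinger distance of the
segments, and each layer contributes at most $\omega_k^2$. We have
$|P-P_k|\le2\sqrt{P_k}\,\kappa+\kappa^2$ and $|\Delta|\le1$, so Cauchy--Schwarz gives
$|E_k|\le3\sqrt H\omega_k^2$.

Since $x$ is heavy, $\sqrt H\omega_k\le\sqrt{z_k}$ and $z_k\ge\tau$. With
\eqref{eq:heavy}, we obtain
\begin{equation}\label{eq:t}
|t_k|\le6\omega_kz_k^{-3/2}\le6/\tau,\qquad q_kt_k^2\le144\omega_k^2/\tau^2,\qquad
|q_k-z_k|\,|t_k|\le18\omega_k^2/\tau.
\end{equation}

\emph{Step 2: reduction to observed quantities.} The left side of \eqref{eq:goal} equals
\[
\sum_{k\in T}\I_kr_kt_k+\sum_{k\in T}(q_k-\I_k)r_kt_k+\sum_{k\in T}(z_k-q_k)r_kt_k
+\sum_{k\in T}\frac{r_kE_k}{z_k+\gamma}.
\]
By \eqref{eq:t} and Lemma~\ref{lem:free}(a) with $\lambda=\tau/6$, the second sum is at most
$(24\Gamma+6L)/\tau$. The third is at most $18\Gamma/\tau$, and the fourth is at most
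$3\sqrt H\,\Gamma/\tau$. The first sum equals $G_{K+1}^\top\vartheta^*$.

\emph{Step 3: the baseline.} Suppose that $k\in T$ and $\I_k=1$. Then
$M_{k+1}=M_k+y_ky_k^\top$ and $G_{k+1}=G_k+r_ky_k$. We have $r_k\le0$ if $m_k=1$, and
$r_k\ge0$ if $m_k=0$. The rule \eqref{eq:m} therefore ensures
$r_kG_k^\top M_{k+1}^{-1}y_k\le0$, and so
\[
\|G_{k+1}\|^2_{M_{k+1}^{-1}}\le\|G_k\|^2_{M_k^{-1}}+\|y_k\|^2_{M_{k+1}^{-1}}.
\]
In all other episodes, $G_k$ and $M_k$ do not change. The definition of $y_k$ gives
$\|y_k\|_2\le(S+H)/\tau^2\le2S/\tau^2$. By Lemma~\ref{lem:det},
\[
\|G_{K+1}\|^2_{M_{K+1}^{-1}}\le(dH+1)\log\big(1+4KS^3B^2/\tau^4\big)=O(dHL).
\]
On the other hand, $\|\vartheta^*\|_2^2\le SB^2$. By \eqref{eq:t} and
Lemma~\ref{lem:free}(b),
\[
\|\vartheta^*\|^2_{M_{K+1}}\le1+\sum_{k\in T}\I_kt_k^2\le1+(288\Gamma+36L)/\tau^2.
\]
Since $dHL\le\Gamma$, Cauchy--Schwarz gives $G_{K+1}^\top\vartheta^*=O(\Gamma/\tau)$. This
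proves \eqref{eq:goal}.

The resulting bound on $\sum_k(\lh_k(x)-\ell_k(x))$ holds for all $x$ at once. We may thus
multiply it by $q^*(x)$ and sum, even though $q^*$ is random.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{A bandit estimate.} Suppose that in each episode, independently and regardless of its
actions, the learner is offered a certain bandit with probability $1/n'$. When offered, it
may pull at most one of $M\ge2$ arms. Assume $T=K/n'\ge M$, and let
$\kappa=\sqrt{M/T}/10$. A uniformly random special arm has Bernoulli$(1/2-\kappa)$ loss,
and the other arms have Bernoulli$(1/2)$ loss.

Condition on the episodes with an offer, and let $N$ be their number. Let $N_i$ count the
pulls of arm $i$. Write $\E^i$ for the expectation when $i$ is special, and $\E^0$ when no
arm is. The divergence between the two laws is at most $4\kappa^2\E^0N_i$. Pinsker's
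inequality gives $\E^iN_i\le\E^0N_i+N\kappa\sqrt{2\E^0N_i}$. The average over $i$ is
therefore at most $N/2+N\kappa\sqrt{2N/M}$.

Since $\E N=T$ and $\E N^{3/2}\le(2T^2)^{3/4}$, the special arm is pulled at most $3T/4$
times in expectation. It is thus missed in at least $T/4$ offers in expectation. Given
several bandits with independent special arms, the estimate applies to each one after
conditioning on the special arms of the others.

\emph{First instance.} Let each of the layers $2,\dots,H$ have $n$ states, and let all
transitions be uniform. Take $\phi(w)=P(w)e_0$ and $\theta_h^*=e_0$ for a unit vector
$e_0$. Make each of these $n(H-1)$ states an independent bandit with $M=A$ and $n'=n$, with
all losses drawn in advance. The expected regret against the policy that plays the special
arms is at least $n(H-1)\kappa T/4=\Omega(\sqrt{HSAK})$.

\emph{Second instance.} Put
\[
a'=\min\{A-1,d-1\},\qquad n'=\min\{n-2,\lfloor(d-1)/a'\rfloor\},\qquad
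H_0=\lfloor H/2\rfloor+1.
\]
Then $\frac12\min\{d-1,(n-2)(A-1)\}\le n'a'\le d-1$ and $H-H_0\ge H/4$.

Each of the layers $2,\dots,H$ contains one state for each of $n'$ lanes, a good state, a
bad state, and unreachable states that pad its size to $n$. Good states lead to good
states, and bad and padding states lead to bad states, until the terminal state. The first
transition picks a uniformly random lane.

In layers $2,\dots,H_0$, each lane state has $a'$ exit actions. An exit leads to the bad
state with probability $1/2$, and otherwise to the good state. All other actions in a lane
stay in that lane. Each lane thus has $M=a'(H_0-1)\ge2$ exits. One of them, chosen uniformly
and independently for each lane, is special and leads to the bad state with probability
$1/2-\kappa$.

The loss is $1$ at all states other than the good one in layers $H_0+1,\dots,H$, and $0$
elsewhere. The bandit estimate applies because $K\ge SA\ge n'M$. Missing the special exit
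costs at least $\kappa H/4$ in expectation. The expected regret is therefore at least
\[
n'\cdot\frac T4\cdot\frac{\kappa H}4=\Omega\big(H\sqrt{n'MK}\big)
=\Omega\big(H\sqrt{\min\{dH,SA\}K}\big).
\]

It remains to give the features. Choose orthonormal vectors $e_0$ and $e_{i,a}$ in $\R^d$,
with one $e_{i,a}$ for each lane $i$ and exit action $a$. Let $P_0$ be the kernel without
special exits. Start from $\phi(w)=P_0(w)e_0/\sqrt2$. For an exit $(i,a)$ in any layer, add
$e_{i,a}/\sqrt2$ on the edge to the good state and subtract it on the edge to the bad
state. These features have norm at most $1$ and do not depend on the special exits.

Let $\theta_h^*=\sqrt2\,(e_0+\kappa\sum e_{i,a})$, where the sum is over the special exits in
layer $h$. These parameters realize $P$. Since $K\ge S^2A$, we have $n'\kappa^2\le1$, and so
$\|\theta_h^*\|_2\le2$.

Take the instance with the larger bound. Some realization of its random choices attains at
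least the average regret, which proves the theorem.
\end{proof}

\section{Supporting Lemmas}

The following facts are standard. We include short proofs.

\begin{lemma}[Freedman-type inequalities]\label{lem:free}
Let $(X_k)$ be adapted to a filtration, and let $\E_k$ denote conditional expectation given
the preceding $\sigma$-field. Each inequality below holds for all $t$ simultaneously with
probability at least $1-e^{-L}$, with sums over $k\le t$.
\begin{itemize}
\item[(a)] If $\E_kX_k=0$ and $\lambda X_k\le1$ for a constant $\lambda>0$, then
$\sum X_k\le\lambda\sum\E_kX_k^2+L/\lambda$.
\item[(b)] If $0\le X_k\le R$, then $\sum X_k\le2\sum\E_kX_k+RL$, and
$\sum\E_kX_k\le2\sum X_k+4RL$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $e^u\le1+u+u^2$ for $u\le1$, the process
$\exp(\lambda\sum X_k-\lambda^2\sum\E_kX_k^2)$ is a supermartingale. Ville's inequality gives
(a). For (b), use $\E_kX_k^2\le R\,\E_kX_k$. Apply (a) to $X_k-\E_kX_k$ with $\lambda=1/R$,
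and to its negative with $\lambda=1/(2R)$.
\end{proof}

\begin{lemma}[Elliptical potential]\label{lem:det}
Let $\Lambda\succ0$ and $\Phi\succeq0$, and put $D=\log(\det(\Lambda+\Phi)/\det\Lambda)$. Then
$\tr((\Lambda+\Phi)^{-1}\Phi)\le D$ and $1\wedge\tr(\Lambda^{-1}\Phi)\le2D$.
\end{lemma}

\begin{proof}
Let $\lambda_i\ge0$ be the eigenvalues of $\Lambda^{-1}\Phi$, so that
$D=\sum_i\log(1+\lambda_i)$. Then $\sum_i\lambda_i/(1+\lambda_i)\le D$, and
$1\wedge\sum_i\lambda_i\le2\log(1+\sum_i\lambda_i)\le2D$.
\end{proof}

\begin{lemma}[Composite mirror descent]\label{lem:omd}
Suppose that $q^*\in\mathcal Q_k$ and $\eta f_k\ge-1$ for all $k$. Then the iterates
\eqref{eq:omd} satisfy
\[
\sum_k\big(F_k(z_k)-F_k(q^*)+\ip{z_k-q^*}{f_k}\big)
\le\frac{HL}\eta+\eta\sum_k\ip{z_k}{f_k^2}.
\]
\end{lemma}

\begin{proof}
The optimality of $z_k$ and the three-point identity give
\[
\eta(F_k(z_k)-F_k(q^*))\le\KL(q^*\|\tilde z_k)-\KL(q^*\|z_k).
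\]
Since $e^{-u}\le1-u+u^2$ for $u\ge-1$,
\[
\KL(q^*\|\tilde z_{k+1})-\KL(q^*\|z_k)=\eta\ip{q^*}{f_k}+\ip{z_k}{e^{-\eta f_k}-1}
\le\eta\ip{q^*-z_k}{f_k}+\eta^2\ip{z_k}{f_k^2}.
\]
Add the two inequalities, sum over $k$, and use
$\KL(q^*\|\tilde z_1)\le H\log(S^2A)\le HL$.
\end{proof}

\end{document}
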